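# Second-Order Asymptotics of the Shotgun Sequencing Channel with Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shotgun sequencing channel with erasures, a binary string of length $n$ is observed through reads of length $\bar L\log n$ taken at unknown random locations. Each bit of each read is erased with probability $\delta<1$. We fix $\bar L$, $\delta$, the coverage depth and an error probability in $(0,1)$. For $\bar L(1-\delta)>1$, we determine the logarithm of the optimal code size to within $o(1)$ bits per read. The expansion has a linear term and a term on the scale $n/\log n$, with coefficients given by convergent series of finite-dimensional integrals. They have closed forms at $\delta=0$, where the second term also appears to be new. For $\bar L(1-\delta)=1$ and $\delta>0$, the number of storable bits is asymptotic to an explicit multiple of $n/\sqrt{\log n}$. For $\bar L(1-\delta)<1$, it is $O(n^{1-\gamma})$ for some $\gamma>0$.

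## I. Introduction

Data stored in a long DNA molecule cannot be read in one pass. A shotgun sequencer returns many short substrings, called *reads*, without their locations. Overlaps between reads help to locate them, but they also spend sequencing effort on symbols that have already been seen. The amount of data that can be stored depends on the balance between these two effects.

Lander and Waterman [1] described the statistics of coverage and of *islands*, the maximal stretches of overlapping reads. Motahari, Bresler and Tse [2] found conditions under which a random sequence can be assembled. Coding over non-overlapping fragments was studied through the shuffling and torn-paper channels [3]–[5], whose capacities take the form of coverage minus a reordering cost. Liu and Raviv [7] recently proved tight converses for both channels under substitution errors. For overlapping noise-free reads of length $\bar L\log n$, with $\bar L>1$ and coverage depth $c$, Ravi, Vahid and Shomorony [6] showed that the capacity is $1-e^{-c(1-1/\bar L)}$.

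Narayanan, Krishnan and Parekh [8] added independent erasures to this model and stated an achievable rate for the resulting channel, $\mathsf{SSE}(\delta)$. Ali, Narayanan and Krishnan [9] gave a converse by revealing the true islands to the decoder. Their bound is not tight, since a short overlap is revealed although the decoder could not have found it.

This work proves a converse with a matching achievability result. When $\bar L(1-\delta)>1$, the two agree up to $o(n/\log n)$ bits, for every fixed error probability in $(0,1)$. Thus they give the capacity and also the next term of the optimal code size. To our knowledge, that term was not known even without erasures. When $\bar L(1-\delta)\le1$ the capacity is zero, and for $\delta>0$ we find the leading term on the boundary $\bar L(1-\delta)=1$. The converse also shows that the rate stated in [8] is not achievable for all parameters (Remark 1).

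The main difficulty in the converse is that a read may match a codeword in several places. Even two matches per read would affect the second term. We show that a codeword with many such reads loses far more than it gains.

Several ingredients come from earlier work. Islands and the reordering cost are from [1], [5], [6]. Our minimum over partitions is the Dilworth truncation of a submodular function [10], [11], which was used for clustering in [12]. Approximating the law of a single fragment by a member of a fixed finite family is also a step in [7].

Section II gives the model and the main result (Theorem 2). Section III contains the proof, and Section IV concludes. The supporting claims are proved in the appendices.

*Notation:* Logarithms are binary, $[k]=\{1,\dots,k\}$, $[i:j]=\{i,\dots,j\}$, $z^+=\max(z,0)$ and $0^0=1$. For a vector $r$, we write $r(H)=\sum_{i\in H}r_i$. Implied constants may depend on the fixed parameters, and $n$ is taken sufficiently large. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the input.

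## II. Preliminaries and Main Result

Fix $c>0$, $\bar L>0$ and $\delta\in[0,1)$, and put
$$p=1-\delta,\qquad a=1/\bar L,\qquad \ell=\log n,\qquad q=1-e^{-c}.$$
The read length and the number of reads are integers $L=\bar L\log n+O(1)$ and $K=cn/L+O(1)$.

The input is a cyclic string $x\in\{0,1\}^n$. Its *window* at $s$ is $(x_s,\dots,x_{s+L-1})$. Read $y_i$ is the window at a uniformly random start $S_i$, with each bit replaced by $\perp$ with probability $\delta$. All starts and erasures are independent. Let $A_i\subseteq[0:L-1]$ be the set of unerased coordinates of $y_i$, and write $S=(S_i)$ and $A=(A_i)$.

The reads are i.i.d. given $x$, so their multiset is equivalent to the list $Y=(y_1,\dots,y_K)$. Let $N_x(y)$ be the number of starts whose window agrees with all unerased bits of $y$. Then
$$P(Y\mid x,A)=\prod_{i=1}^K\frac{N_x(y_i)}{n}.\tag{1}$$
Let $M^*(n,\epsilon)$ be the largest size of a code with average error probability at most $\epsilon$.

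An *island* is a maximal chain of reads whose consecutive starts differ by less than $L$. Read $i$ *visibly covers* the positions $S_i+A_i$.

**Definition 1.** For $G\subseteq[K]$, let $V(G)=|\bigcup_{i\in G}(S_i+A_i)|$. For $U\subseteq[K]$, let
$$D(U)=\min_{\mathcal P}\sum_{G\in\mathcal P}\big(V(G)-\ell\big),\tag{2}$$
where $\mathcal P$ ranges over the partitions of $U$. We set $D(\emptyset)=0$ and $D=D([K])$.

Splitting a block into two non-overlapping parts lowers the sum by $\ell$. Hence the blocks of a minimizer are connected by overlaps, and $D(\cdot)$ is additive over islands. By deleting a read from its block, or adding it as a singleton, we get
$$-(\ell-|A_i|)^+\le D(U\cup\{i\})-D(U)\le|A_i|-\ell\qquad(i\notin U).\tag{3}$$
For disjoint sets $G_j$ and $H\subseteq\bigcup_jG_j$, we also have
$$\sum_jV(G_j)-V\Big(\bigcup_jG_j\Big)\ge\sum_jV(G_j\cap H)-V(H).\tag{4}$$
Indeed, a position visibly covered by $k$ of the sets contributes $(k-1)^+$, and shrinking the sets cannot increase $k$.

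The Dilworth truncation of a submodular function is submodular [10, Ch. 48]. Applying Edmonds' greedy theorem [10, Ch. 44] to it gives the following.

**Lemma 1** ([10]). *Let $D_\lambda$ be defined by (2) with $\ell+\lambda$ in place of $\ell$, where $\lambda\ge0$. Order a set $I$ of reads arbitrarily, and let $r_i$ be the change in $D_\lambda$ when $i$ is added to its predecessors. Then $r(I)=D_\lambda(I)$, and $r(H)\le V(H)-\ell-\lambda$ for every nonempty $H\subseteq I$.*

The constants in our result are defined by a single island, rescaled so that reads have unit length.

**Definition 2.** Let $\Omega_k=(0,1)^{k-1}$, where $\Omega_1$ is one point of unit volume. A gap vector $u\in\Omega_k$ specifies intervals $[t_i,t_i+1)$, $i\in[k]$, with $t_1=0$ and $t_{i+1}-t_i=u_i$. On $\bigsqcup_{k\ge1}\Omega_k$, let $\mu$ have density
$$\mu'(u)=e^{-2c}\prod_{j=1}^{k-1}ce^{-cu_j}.\tag{5}$$
For $G\subseteq[k]$, let $d_G(t)$ count the intervals of $G$ that contain $t$. For partitions $\mathcal P$ of $[k]$, put
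$$v(G)=\int\big(1-\delta^{d_G(t)}\big)\,dt,\qquad f_{\mathcal P}(u)=\sum_{G\in\mathcal P}\big(v(G)-a\big),\qquad\phi=\min_{\mathcal P}f_{\mathcal P}.\tag{6}$$
Let $\mathcal P^*(u)$ be a minimizer. Put $\Delta_{\mathcal P}=f_{\mathcal P}-\phi$ and $\Delta=\min_{\mathcal P\ne\mathcal P^*}\Delta_{\mathcal P}$, with $\Delta=\infty$ when $k=1$.

Note that $\mu(\Omega_k)=e^{-2c}q^{k-1}$. So $\mu$ has total mass $e^{-c}$, and $\sum_kk\,\mu(\Omega_k)=1$. The next lemma, proved in Appendix A, implies that $\mathcal P^*$ is unique almost everywhere.

**Lemma 2.** *If $p>a$, then $\mu\{u\in\Omega_k:\Delta(u)\le\eta\}=O(\eta k^2q^k)$, uniformly in $k$ and $\eta>0$.*

**Definition 3.** Suppose $p>a$. Let $\rho_k$ be the density on $\Omega_k$ of the measure
$$E\mapsto\int\#\{G\in\mathcal P^*(u):|G|=k,\ \text{the gap vector of }G\text{ lies in }E\}\,d\mu(u).$$
Define
$$C=c\int\phi\,d\mu,\qquad\kappa=\int|\mathcal P^*|\,d\mu,\qquad h=(1-\kappa)\log\frac ce-\sum_{k\ge1}\int_{\Omega_k}\rho_k\log\rho_k.\tag{7}$$
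For each $u$, let $(\xi(G))_G$ be a centered Gaussian vector with
$$\operatorname{Cov}(\xi(G),\xi(H))=\int\big(\delta^{d_{G\cup H}(t)}-\delta^{d_G(t)+d_H(t)}\big)\,dt,\tag{8}$$
and let $\xi_{\mathcal P}=\sum_{G\in\mathcal P}\xi(G)$. Define
$$\Gamma=\lim_{\tau\to\infty}\tau\int\mathbb E\max_{\mathcal P}\big(\xi_{\mathcal P^*}-\xi_{\mathcal P}-\tau\Delta_{\mathcal P}\big)\,d\mu.\tag{9}$$

Appendix B shows that $h$ is finite and that the limit (9) exists and is finite. It also evaluates the limit, in (22). The constant $h$ comes from counting the ways to group reads into blocks. The constant $\Gamma$ is the loss incurred when random erasures change which partition is best.

The converse of [9] is as follows.

**Theorem 1** ([9]). *Let $\delta_e=e^{-cp}-e^{-c}$. If $\bar L<c/(c-\delta_e)$, then $C_{\mathsf{SSE}(\delta)}=0$. Otherwise,*
$$C_{\mathsf{SSE}(\delta)}\le(1-\delta_e)(1-e^{-c})-ace^{-c}.\tag{10}$$

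Our main result is the following.

**Theorem 2.** *Fix $c>0$, $\bar L>0$, $\delta\in[0,1)$ and $\epsilon\in(0,1)$.*

*(a) If $\bar L(1-\delta)>1$, then*
$$\log M^*(n,\epsilon)=nC+K\big(h-\Gamma+\kappa(aL-\log n)\big)+o(K).\tag{11}$$

*(b) If $\bar L(1-\delta)=1$, then*
$$\log M^*(n,\epsilon)=K\sqrt{\frac{\delta(1-\delta)L}{2\pi}}+O(K\log L).\tag{12}$$

*(c) If $\bar L(1-\delta)<1$, then $\log M^*(n,\epsilon)=O(n^{1-\gamma})$ for some $\gamma>0$.*

The bounded quantity $aL-\log n$ accounts for the rounding of $L$. It vanishes when $L=\bar L\log n$.

**Corollary 1.** *The capacity is zero if $p\le a$. If $p>a$, it equals $C$, and*
$$0<C\le c(p-a),\qquad C<1-e^{-cp}-ace^{-c}.\tag{13}$$

*Proof.* Only (13) needs an argument. Positivity follows from $\phi\ge p-a$. The partition into singletons gives the first upper bound. The one-block partition gives the second, because $c\int v([k])\,d\mu$ is the limiting visible coverage $1-e^{-cp}$. That partition is strictly suboptimal when $k=2$ and $u_1$ is near $1$. ∎

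The right side of (10) equals the last expression in (13) plus $\delta_ee^{-c}$. So (10) is strict whenever the capacity is positive. For $\delta>0$ we have $\delta_e<c\delta$, so the zero-capacity region is also strictly larger than in Theorem 1.

**Corollary 2.** *Let $\delta=0$, $\bar L>1$ and $b=1-1/\bar L$. Then*
$$\log M^*(n,\epsilon)=n(1-e^{-cb})+Ke^{-cb}\big(cb\log e+aL-\log n\big)+o(K).$$

*Proof.* The covariance (8) vanishes, so $\Gamma=0$. By Appendix A, $\mathcal P^*$ cuts at the gaps exceeding $b$, and $\phi=b+\sum_j\min(u_j,b)$. Hence $C=1-e^{-cb}$, $\kappa=e^{-cb}$ and $\rho_k(w)=\kappa^2\prod_jce^{-cw_j}\mathbb I_{\{w_j<b\}}$. Substitution in (7) gives $h=cb\,\kappa\log e$. ∎

**Remark 1.** Theorem 1 of [8] states that, for $p>a$, all rates below $1-e^{-cp}-p(e^{-c(1-a/p)}-e^{-c})$ are achievable. At $\bar L=1.75$, $\delta=0.3$ and $c=1$, this is about $0.178$, whereas $c(p-a)<0.129$. That statement therefore cannot hold for all parameters, and we do not use it. The bound $c(p-a)$ can be checked from Subsection III-B.

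## III. Proof of Theorem 2

The proof of part (a) has three steps.

- We define a counting term $F$ and show that $D+F$ concentrates around the right side of (11).
- For every input, we describe $Y$ with at most about $D+F$ bits more than (1) would require. This gives the converse.
- For a uniform input, we describe $S$ given $Y$ with about $V([K])-D-F$ bits. This gives achievability.

An object is *described in $\Lambda$ bits*, given some side information, if a sub-probability kernel fixed in advance gives it mass at least $2^{-\Lambda}$. The costs of successive stages add. Auxiliary data may be described along the way, since summing them out can only increase the mass. The expected cost is an upper bound on the conditional entropy.

### A. Regular islands and related properties

Put $m=\lfloor\sqrt{\log L}\rfloor$ and $g=L^{3/4}/2$. The *shape* of a set of reads in an island is the vector of differences between its consecutive starts. An island $I$ of shape $Lu$ is *regular* if

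1. it has at most $m$ reads, all with distinct starts;
2. $\Delta(u)\ge L^{-1/4}$;
3. $|V(H)-Lv(H)|\le L^{2/3}$ for every $H\subseteq I$.

In a regular island, $\mathcal P^*(u)$ attains $D(I)$, and every other partition has value at least $D(I)+g$. We call the blocks of $\mathcal P^*(u)$ *clusters*. There are at most $L^m=n^{o(1)}$ cluster shapes.

Let $n_\sigma$ be the number of clusters of shape $\sigma$, let $K_c=\sum_\sigma n_\sigma$, and let $K_r$ be the number of reads in regular islands. Define
$$F=\log\frac{K_r!}{\prod_\sigma n_\sigma!}-(K_r-K_c)\ell.\tag{14}$$
The following is proved in Appendix B.

**Claim 1.** *With probability $1-O(L^{-2})$, no island has more than $L^2$ reads. If $p>a$, then also:*

*(i) $\mathbb E[K-K_r]=o(K/\log L)$;*

*(ii) $\mathbb E|F-hK|=o(K)$;*

*(iii) $\mathbb ED=nC+K(\kappa(aL-\ell)-\Gamma)+o(K)$ and $\operatorname{Var}D=O(KL^2)$.*

All descriptions below are used on the event that no island has more than $L^2$ reads.

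### B. A coarse converse

Consider a description of $Y$ given $A$ whose kernel $Q$ does not depend on $x$. Its *excess* $\mathcal E$ is its cost minus $\sum_i\log(n/N_x(y_i))$. By (1), $P(Y\mid x,A)\le2^{\mathcal E}Q(Y\mid A)$. Summing over the disjoint decoding sets of a code of size $M$ gives the standard bound (cf. [13])
$$1-\epsilon\le\max_x\Pr(\mathcal E>\Lambda\mid x)+2^\Lambda/M.\tag{15}$$
Thus, if $\mathcal E\le\Lambda_n$ w.h.p., then $\log M^*\le\Lambda_n+O(1)$. Choosing among finitely many descriptions costs $O(1)$ further bits. We use two basic ones.

*Description by a dictionary.* Let $J\ge1$ and $0<\eta<1$, and sample $J$ windows of $x$ independently and uniformly. Suppose $y$ satisfies $N_x(y)\ge3Ln/(\eta^2J)$. By the Chernoff bound, it agrees with fewer than $(1-\eta)JN_x(y)/n$ samples with probability at most $e^{-3L/2}$. Since $3^Le^{-3L/2}<1$, some list of $J$ windows works for all such $y$.

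We describe this list in $JL$ bits. Given $A_i$, the restriction of a random list entry to $A_i$ defines a distribution for $y_i$. Each read above the threshold is then described with excess at most $-\log(1-\eta)$.

Call a read *heavy* if $N_x(y_i)\ge L^5$, and *light* otherwise. With $J=\lceil n/L^3\rceil$ and $\eta=1/2$, the dictionary costs $o(K)$ bits, and each heavy read has excess at most one bit.

*Description by pointers.* Let $\mathcal P$ partition a known set $U$ into connected blocks. Flag the first read of each block. For every other read, give its predecessor in the block and its offset, in $\log(KL)=\ell+O(1)$ bits. Then give the $V(G)$ visible bits of each block. The cost is
$$\sum_{G\in\mathcal P}(V(G)-\ell)+|U|\ell+O(|U|).\tag{16}$$

Mark the set $U$ of light reads with $K$ bits, and combine the two descriptions. With a minimizing partition,
$$\mathcal E\le D(U)+O(K\log L)\le\sum_{i=1}^K(|A_i|-\ell)^++O(K\log L).\tag{17}$$
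The sum has variance $O(KL)$, so the capacity is at most $c(p-a)^+$. If $p=a$, the normal approximation of the binomial mean absolute deviation gives
$$\mathbb E(|A_i|-\ell)^+=\sqrt{p\delta L/(2\pi)}+O(1).$$
This proves the upper bound in part (b).

For part (c), choose $\gamma>0$ so small that $\Pr(|A_i|>(1-6\gamma)\ell)\le n^{-\gamma}$. Use a dictionary with $J=\lceil n^{1-\gamma}\rceil$ and $\eta=n^{-\gamma}$. It serves every read with $N_x(y_i)\ge n^{4\gamma}$. Given $A_i$, a read fails this condition with probability at most $2^{|A_i|}n^{4\gamma-1}$. So w.h.p. at most $n^{1-\gamma}$ reads fail it. List these with their indices, at $O(L)$ bits each. The total excess is $O(Ln^{1-\gamma})$, which proves part (c) after decreasing $\gamma$.

### C. Proving the upper bound in (11)

Assume $p>a$. Let $\theta(x)$ be the probability that a read is heavy. Let $\beta(x)$ be the fraction of starts whose window is within Hamming distance $L^{3/4}$ of the window at some other start. The next two claims are proved in Appendices C and D.

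**Claim 2.** *If $\beta(x)\ge L^{-1/4}$, then w.h.p. $Y$ can be described given $A$ in $D+K\ell-\Omega(KL^{3/4})$ bits, by a kernel not depending on $x$.*

**Claim 3.** *If $\theta(x)<L^{-1/2}$ and $\beta(x)<L^{-1/4}$, then $\Pr(N_x(y_i)\ge2)=O(L^{-1/4})$.*

W.h.p., only $Ke^{-\Omega(L)}$ reads have $|A_i|<(p+a)L/2$. By (3), deleting reads from any set then raises its value of $D(\cdot)$ by at most $o(K)$. We distinguish three cases. All bounds within them hold w.h.p.

*Case 1: $\theta\ge L^{-1/2}$.* The number of heavy reads that overlap no other read has mean $(1+o(1))K\theta e^{-2c}$. Resampling one read changes this number by $O(1)$, so its variance is $O(K)$. Deleting such a read lowers $D$ by exactly $|A_i|-\ell$. Hence the set $U$ of light reads has $D(U)\le D-\Omega(K\sqrt L)$. By (17), $\mathcal E\le D-\Omega(K\sqrt L)$.

*Case 2: $\theta<L^{-1/2}$ and $\beta\ge L^{-1/4}$.* At most $2KL^{-1/2}$ reads are heavy, so $\sum_i\log N_x(y_i)=O(K\sqrt L)$. By Claim 2, $\mathcal E\le D-\Omega(KL^{3/4})$.

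*Case 3: $\theta<L^{-1/2}$ and $\beta<L^{-1/4}$.* Let $U_0$ be the union of the regular islands that have no heavy read. Let $U_1$ be the set of the other light reads. By Claim 1,
$$K-|U_0|\le K-K_r+2mKL^{-1/2}=o(K/\log L).$$
So marking $U_0$, $U_1$ and the heavy reads costs $o(K)$ bits. Describe the heavy reads by the dictionary, and $U_1$ by pointers.

For $U_0$, first give the number $n^0_\sigma$ of clusters of each shape, in $n^{o(1)}$ bits. Then specify one of the $|U_0|!/\prod_\sigma n^0_\sigma!$ ways to arrange the reads into such clusters. Finally, give the visible bits of each cluster. The cost is $D(U_0)+|U_0|\ell+F_0+o(K)$, where $F_0$ is (14) computed from these clusters.

As long as $K/2$ reads remain, deleting a cluster of $k$ reads raises (14) by at most
$$-k\log(K/2)+\log K+(k-1)\ell=O(k\log L).$$
Hence $F_0\le F+o(K)$. By Claim 3, the sum of $\log N_x(y_i)$ over the light reads has mean $O(KL^{-1/4}\log L)$. Therefore
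$$\mathcal E\le D(U_0)+D(U_1)+F+o(K)\le D+F+o(K).$$

By Claim 1, $\mathcal E\le\mathbb ED+hK+o(K)$ w.h.p. in all three cases. The upper bound in (11) follows from (15).

### D. Proving the lower bounds in (11) and (12)

Let $X$ be uniform on $\{0,1\}^n$, and put $Z=-\log P(Y\mid A)$. By (1), the information density $\imath(X;Y)$ is at least $Z-K\ell$. The chain rule gives $\mathbb EZ=K\ell+\mathbb EV([K])-H(S\mid Y)$. Appendix E proves the following.

**Claim 4.** *For any i.i.d. law of the sets $A_i$, $\operatorname{Var}Z=O(nL^2)$.*

By Shannon's random coding bound [13], some code of size $M$ has error probability at most $\Pr(\imath\le\log M+\ell)+1/n$. Chebyshev's inequality then gives
$$\log M^*(n,\epsilon)\ge\mathbb EV([K])-H(S\mid Y)-o(K).\tag{18}$$

An *arrangement* $B$ of a set $U$ of reads assigns them integer starts, up to a common translation. Let $V(B)$ be the number of positions they then visibly cover. Let $\chi(B)$ be the indicator that $B$ is *consistent*, meaning that unerased bits placed at the same position agree. For fixed $(S,A)$ and $B$,
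$$\mathbb E_X\big[\chi(B)2^{-V(B)}\big]\le2^{-V(U)}.\tag{19}$$
To see this, let $X'$ be an independent uniform string indexed by $\mathbb Z$. The left side is the probability that the reads, placed according to $B$, agree with $X'$. Given $X'$, this event prescribes $V(U)$ bits of $X$.

Assume $p>a$. We describe $S$ given $Y$ in four stages.

*Stage 1: the multiset of starts.* This costs $\log\binom{n+K-1}{K}\le K\ell-\log K!+o(K)$ bits. It reveals the location and shape of every island. We also mark the irregular islands and the set of reads that lie in them. By Claim 1(i), the marks have expected cost $o(K)$.

*Stage 2: the clusters.* Give $K_c$ and the sum of $V(G)$ over all clusters, in $O(\ell)$ bits. Call an arrangement *short* if it has at most $m$ reads and its consecutive starts differ by numbers in $[1:L-1]$. Let $\mathcal L$ list all divisions of the regular reads into $K_c$ short consistent arrangements whose values $V(B)$ have the given sum. The true clusters, with their true offsets, form a member of $\mathcal L$, and we give its index. Appendix F proves that this is cheap.

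**Claim 5.** $\mathbb E\log|\mathcal L|=o(K)$.

*Stage 3: the regular islands.* Treat these in order of position. The shape of an island $I$ determines the shapes and places of its $k$ clusters. A *candidate* is a tuple $(G_1,\dots,G_k)$ of distinct unused clusters with these shapes. It defines an arrangement $B$, and we give it weight $\chi(B)2^{\sum_jV(G_j)-V(B)}$. Let $T_I$ be the number of candidates and $W_I$ their total weight. With probabilities proportional to weights, the true candidate costs
$$\log W_I+V(I)-D(I)-k\ell.$$

Condition on $(S,A)$. By (19), a candidate drawn from $k$ different islands has expected weight at most $1$. A candidate drawn from $j<k$ islands has expected weight at most $n^{k-j}2^{-g}$, because merging clusters of an island raises the sum in (2) by at least $g$. There are at most $K^jm^{2m}\le n^jL$ such candidates. Hence
$$\mathbb E_XW_I\le T_I+mLn^k2^{-g}.$$

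The number $T_I$ is a product of $k$ factors, each counting the unused clusters of one shape. Over the whole stage, the factors for shape $\sigma$ run through $n_\sigma,n_\sigma-1,\dots,1$. Thus $\prod_IT_I=\prod_\sigma n_\sigma!$.

If all factors of $T_I$ are at least $n2^{-g/(2m)}$, then $\mathbb E_XW_I\le(1+o(1))T_I$. At most $L^mn2^{-g/(2m)}$ islands have a smaller factor. For each of these, $\log(\mathbb E_XW_I/T_I)\le m\ell+1$, so together they contribute $o(K)$. By Jensen's inequality, the conditional expected cost of the stage is at most
$$\sum_\sigma\log n_\sigma!-K_c\ell+\sum_{I\text{ regular}}\big(V(I)-D(I)\big)+o(K).\tag{20}$$

*Stage 4: the irregular islands.* Apply Lemma 1 with $\lambda=0$ in each of these islands, and round the $r_i$ down to integers. By (3), each $r_i$ can be described in $O(\log L)$ bits, and we do so.

For an island $I$ of $k\le L^2$ reads, the candidates are the ordered $k$-tuples of distinct irregular reads. A candidate with read set $U$ and arrangement $B$ has weight $\chi(B)2^{r(U)-V(B)}$. The true candidate has weight at least $2^{D(I)-k-V(I)}$.

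By (19) and Lemma 1, a candidate meeting $j$ islands has expected weight at most $n^{-j}$. Choose its reads one at a time. Each lies either in a new island or in one already met, so the expected total weight is at most $(K/n+kL^2)^k\le L^{5k}$. The expected cost for $I$ is therefore at most $V(I)-D(I)+O(k\log L)$.

We now add the four costs. Since $K!/K_r!\ge(K/e)^{K-K_r}$,
$$K\ell-\log K!\le K_r\ell-\log K_r!+O((K-K_r)\log L).$$
If some island has more than $L^2$ reads, we describe $S$ directly. This changes expectations by $O(n/L^2)$, since $K\ell$, $V([K])$, $|D|$ and $|F|$ are all $O(n)$. By (14), (20) and Claim 1(i),
$$H(S\mid Y)\le\mathbb E\big[V([K])-D-F\big]+o(K).$$
Together with (18) and Claim 1, this proves part (a).

For the lower bound in part (b), we may assume $\delta>0$. Let the decoder erase completely every read outside $U^+=\{i:|A_i|\ge\ell\}$. For the resulting channel, $\imath\ge Z-|U^+|\ell$. The argument for (18) gives
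$$\log M^*\ge\mathbb EV(U^+)-H(S_{U^+}\mid Y)-o(K).$$
Describe the multiset of starts of $U^+$ in $O(K\log L)$ bits, and apply Stage 4 to all the islands formed by $U^+$. This yields $\log M^*\ge\mathbb ED(U^+)-O(K\log L)$.

Consider an island of at most $L^{1/4}$ reads in which every read has $|A_i|\le\ell+L^{2/3}$ and every pair of reads has $V\ge\ell+p\delta L/2$. For every subset of such an island, the singletons minimize (2). The mean of $V$ for a pair is at least $(p+p\delta)L$. So by Hoeffding's inequality and (21) in Appendix B, the other islands contain $o(K/L)$ reads in expectation. Hence
$$\mathbb ED(U^+)=K\,\mathbb E(|A_1|-\ell)^+-o(K),$$
which completes part (b). ∎

## IV. Conclusion

Whenever $\mathsf{SSE}(\delta)$ has positive capacity, we have determined the number of storable bits to within $o(1)$ per read. Uniform random codes attain this limit, and neither of its two terms depends on the fixed error probability. The dependence on that probability in lower-order terms is not determined here, nor is the exact exponent in part (c).

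## Appendix A: Proof of Lemma 2

First let $\delta=0$, and put $b=1-a$. A block with gaps $w_j$ has $v(G)-a=b+\sum_j\min(w_j,1)$. This is at least the length $b+\sum_j\min(w_j,b)$ of $\bigcup_{i\in G}[t_i,t_i+b)$. Hence $f_{\mathcal P}\ge b+\sum_j\min(u_j,b)$, with equality for the partition that cuts at the gaps exceeding $b$.

A partition that separates neighbors at distance $u_j\le b$ counts an overlap of length $b-u_j$ twice. A strictly coarser partition has a block with a gap $w\ge u_j>b$ for some $j$, which adds at least $u_j-b$. Thus $\Delta\ge\min_j|u_j-b|$, and the lemma follows from (5).

Now let $\delta>0$. We may assume $k\ge2$ and $\eta<a$, and we ignore the null set where some $t_j-t_i=1$. Suppose $\mathcal P\ne\mathcal P^*$ has $\Delta_{\mathcal P}\le\eta$.

*We may take $\mathcal P$ finer or coarser than $\mathcal P^*$.* If it is not coarser, it splits some $H\in\mathcal P^*$. Form $\mathcal P^+$ from $\mathcal P$ by merging the blocks that meet $H$. Form $\mathcal P^-$ from $\mathcal P^*$ by splitting $H$ as $\mathcal P$ does. Inequality (4) also holds for $v$, by taking expectations at each point. It gives $f_{\mathcal P^-}-\phi\le f_{\mathcal P}-f_{\mathcal P^+}\le\eta$. So we can replace $\mathcal P$ by $\mathcal P^-$.

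*The two partitions have different slopes.* Some overlapping pair of intervals is joined by the coarser partition and separated by the finer one. Otherwise their values would differ by at least $a$. Let $i$ be the leftmost interval in any such pair; then $i<k$. For $G\ni i$,
$$\partial v(G)/\partial t_i=p\big(\delta^{R_G^+}-\delta^{R_G^-}\big),$$
where $R_G^+$ and $R_G^-$ count the starts of $G$ in $(t_i,t_i+1)$ and $(t_i-1,t_i)$. By the choice of $i$, the two partitions have equal $R^-$ and different $R^+$. Their slopes in $t_i$ thus differ by at least $\alpha=p^2\delta^{R+1}$, where $R\ge0$ is the largest $j$ with $u_{i+1}+\dots+u_{i+j}<1$.

*Few values of $t_i$ allow this.* Fix $i$ and the other starts, which fixes $\alpha$. The range of $t_i$ splits into at most $2k$ intervals on which every $f_{\mathcal P}$ is affine, with slope in $[-1,1]$. On each of them $\phi$ is concave.

Put $z=2\eta/\alpha$. Suppose $t_i=t$ is at distance at least $z$ from the ends of such an interval, and a partition as above exists for this $i$. Bound $\phi$ by $f_{\mathcal P^*}$ on one side of $t$ and by $f_{\mathcal P}$ on the other. This gives
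$$2\phi(t)-\phi(t+z)-\phi(t-z)\ge\alpha z-\eta=\eta.$$
The left side is nonnegative, and its integral is at most $2z^2$ because $\phi'$ has total variation at most $2$. So the relevant values of $t_i$ have length at most $2z+2z^2/\eta\le12\eta/\alpha^2$ in each interval.

Finally, we integrate over the other starts. The integral of $\prod_{j\ne i-1,i}ce^{-cu_j}$ over $\{R=r\}$ is at most $q^{k-3-r}c^r/r!$. The remaining factors of $\mu'$ are bounded, and $u_{i-1}+u_i<2$ when $i>1$. Summing over $i$ gives
$$O(\eta k^2)\sum_{r\ge0}\delta^{-2r}q^{k-3-r}\frac{c^r}{r!}=O(\eta k^2q^k).\qquad∎$$

## Appendix B: Proof of Claim 1

Write $S_i=\lceil\tilde S_i\rceil$, with $\tilde S_i$ uniform on a circle of length $n$. A *run* is a maximal chain of the $\tilde S_i$ with consecutive gaps less than $L$. Every island lies in a run. For $k\le L^2$ and $u\in\Omega_k$, the expected number of runs with gap vector $Lu$ has density, in $u$,
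$$\frac{K!}{(K-k)!}\Big(\frac Ln\Big)^{k-1}\Big(1-\frac{L(2+\sum_ju_j)}n\Big)^{K-k}=K\mu'(u)\big(1+O(k^2/K)\big).\tag{21}$$
Since $\sum_kk\,\mu(\Omega_k)=1$, the expected number of reads outside these runs is $O(1)$. Markov's inequality gives the first assertion of the claim.

**Proof of (i).** Consider a run with $k\le m$, with all $u_j\in[1/L,1-1/L]$, and with $\Delta(u)\ge2L^{-1/4}$. It is an island with distinct starts. Rounding changes each $f_{\mathcal P}$ by at most $k/L$, so the second regularity condition holds, with the same minimizer. The third fails with probability at most $2^{m+1}e^{-2L^{1/3}/m}$, by the bounded differences inequality. By (21) and Lemma 2,
$$\mathbb E[K-K_r]=K\cdot O(mq^m+L^{-1/4})=o(K/\log L).$$

**Proof of (ii).** Let $\nu_\sigma=\mathbb En_\sigma$ and $\bar K=\mathbb EK_r$, and let $|\sigma|$ be the number of reads in shape $\sigma$. Resampling a read affects $O(1)$ islands, so it changes $n_\sigma$ by $O(m)$. Hence $\operatorname{Var}n_\sigma=O(Km^2)$. There are $n^{o(1)}$ shapes. By Stirling's formula, $F$ therefore differs by at most $n^{1/2+o(1)}$, in mean absolute value, from
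$$\sum_\sigma\nu_\sigma\Big[(|\sigma|-1)\log\frac{\bar KL}{en}-\log\frac{L^{|\sigma|-1}\nu_\sigma}{\bar K}\Big].$$
Define $\rho^{(n)}_k(w)=L^{k-1}\nu_{\lceil Lw\rceil}/K$ on $\Omega_k$. Since $\bar K/K\to1$, it suffices to show that $\sum_k\int\rho_k^{(n)}$ and $\sum_k\int\rho_k^{(n)}\log\rho_k^{(n)}$ converge to the same expressions for $\rho_k$.

By the proof of (i), the clusters coincide with the optimal blocks of the runs, apart from $o(K)$ reads in expectation. A block with real gap vector $Lw$ receives its shape by a random rounding. The law of this rounding depends only on $w$, and it commutes with integer translations of $Lw$. So, up to $o(1)$ in $L^1$, the function $\rho_k^{(n)}$ is obtained by averaging $\rho_k$ over neighborhoods of radius $O(1/L)$. This averaging is an $L^1$ contraction, and it converges to the identity on continuous compactly supported functions. Hence $\rho_k^{(n)}\to\rho_k$ in $L^1$.

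Counting all tuples of reads with prescribed offsets gives $\nu_\sigma\le K^k/n^{k-1}$ for $|\sigma|=k$. Thus $\rho_k^{(n)}\le(2c)^{k-1}$, and each entropy integral converges. By (21), the mass $\varepsilon_k=\int\rho_k^{(n)}$ is $O(kq^k)$, and it is zero for $k>m$. Since $\Omega_k$ has unit volume,
$$\varepsilon_k\log\varepsilon_k\le\int\rho_k^{(n)}\log\rho_k^{(n)}\le\varepsilon_k(k-1)\log(2c).$$
Both series therefore converge absolutely, uniformly in $n$. This proves (ii) and the finiteness of $h$.

**Proof of (iii).** The variance bound follows from (3) and the Efron–Stein inequality. By (21) and additivity,
$$\mathbb ED=K\int\mathbb E[D(I)\mid u]\,d\mu+O(L).$$
Here $I$ is a run with starts $\lceil\omega+Lt_i\rceil$, and $\omega$ is uniform on $[0,1]$. Averaging over $\omega$ gives the exact identity
$$\mathbb EV(G)=\int_0^1\sum_{j\in\mathbb Z}\big(1-\delta^{d_G((j-\omega)/L)}\big)\,d\omega=Lv(G).$$
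Put $\tau=\sqrt L$ and $\zeta_{\mathcal P}=\tau^{-1}\big(\sum_{G\in\mathcal P}(V(G)-\ell)-Lf_{\mathcal P}\big)$. Then
$$\mathbb E[D(I)\mid u]=L\phi+|\mathcal P^*|(aL-\ell)-\Psi(u),\qquad\Psi(u)=\tau\,\mathbb E\max_{\mathcal P}\big(\zeta_{\mathcal P^*}-\zeta_{\mathcal P}-\tau\Delta_{\mathcal P}\big).$$
It remains to show that $\int\Psi\,d\mu\to\Gamma$.

Given $\omega$, the mean of $\zeta_{\mathcal P}$ is $O(k/\tau)$. Each of the $kL$ erasure indicators changes $\zeta_{\mathcal P}$ by at most $1/\tau$. Hence
$$\Pr\big(\max_{\mathcal P}|\zeta_{\mathcal P}|>k+z\big)\le2k^ke^{-2z^2/k}.$$
So this maximum is stochastically dominated by a variable $\Xi_k$ whose law depends only on $k$, with $\mathbb E\Xi_k^2=O(k^3)$. It follows that $0\le\Psi\le\tau\,\mathbb E(2\Xi_k-\tau\Delta)^+$. By Lemma 2,
$$\int_{\Omega_k}\Psi\,d\mu\le\tau\,\mathbb E\big[2\Xi_k\,\mu\{u\in\Omega_k:\Delta\le2\Xi_k/\tau\}\big]=O(k^5q^k).$$
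We may therefore take the limit for each $k\ge2$ separately.

Up to a null set, $\Omega_k$ is a finite disjoint union of open convex polytopes $\Pi$ on which all $f_{\mathcal P}$ are affine and the minimizer $\mathcal P_\Pi$ is unique. Almost every $u\in\Pi$ has a unique nearest boundary point $w$, in the relative interior of a facet. Write $u=w+(z/\tau)\mathbf n$, where $\mathbf n$ is the inward unit normal. The Jacobian $1/\tau$ cancels the leading factor of $\Psi$. Every such $w$ and every $z>0$ occur once $\tau$ is large.

Fix $(w,z)$. If $\Delta_{\mathcal P}(w)>0$, then $\tau\Delta_{\mathcal P}(u)\to\infty$. Otherwise $\Delta_{\mathcal P}$ vanishes on the whole facet, and $\tau\Delta_{\mathcal P}(u)=z|\nabla\Delta_{\mathcal P}|$, with the gradient taken in $\Pi$. Given $\omega$, the vector $(V(G))_G$ is a sum of independent bounded vectors, one for each position. By the central limit theorem, $\zeta$ converges in law to the vector $\xi$ of (8) at $w$. The tail bound above gives convergence of the expectations.

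For $\mathcal P\ne\mathcal P_\Pi$, the function $\Delta_{\mathcal P}$ is positive and affine on $\Pi$. So $\Delta(u)\ge c_\Pi\operatorname{dist}(u,\partial\Pi)$ for some $c_\Pi>0$. The transformed integrand is then bounded by a constant times $\mathbb E(2\Xi_k-c_\Pi z)^+$, which is integrable. By dominated convergence, $\int\Psi\,d\mu$ tends to
$$\sum_{k\ge2}\sum_{\Pi\subseteq\Omega_k}\int_{\partial\Pi}\mu'(w)\int_0^\infty\mathbb E\max_{\mathcal P:\,\Delta_{\mathcal P}(w)=0}\big(\xi_{\mathcal P_\Pi}-\xi_{\mathcal P}-z|\nabla\Delta_{\mathcal P}|\big)\,dz\,dw,\tag{22}$$
where $dw$ is surface measure (counting measure for $k=2$).

The vector $\xi$ satisfies the same tail bound as $\zeta$, and its law is continuous in $u$. The same argument with $\xi$ in place of $\zeta$ shows that the limit (9) exists and equals (22). ∎

## Appendix C: Proof of Claim 2

Join two starts if their windows are within Hamming distance $2L^{3/4}$, and take a maximal matching. Each unmatched start counted by $\beta$ has its window within $L^{3/4}$ of the window of a matched start. No two unmatched starts can share that matched start, since they could then be matched to each other. So the matching has at least $\beta n/4$ pairs.

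Discard the pairs that meet the last $3L$ positions. From the rest, greedily select $\Omega(\beta K)$ pairs $s'<s$ so that members of different pairs are at least $2L$ apart.

Put $\eta=(p-a)/10$. Choose an integer $b_0\ge1$ with $\delta^{b_0}<\eta/2$, and let $b_1=b_0\lceil1/\eta\rceil$. Call a selected pair *good* if both of the following hold.

- Some read $i$ starts in $[s,s+\eta L]$ and visibly covers at least $(p-2\eta)L$ positions of the window at $s$.
- Some $b_1$ reads start in $[s',s'+\eta L]$, each has at least $(p-\eta)L$ unerased bits, and every $b_0$ of them together visibly cover at least $(1-2\eta)L$ positions of the window at $s'$.

The required starts occur with probability bounded away from zero. Given them, the conditions on erasures hold with probability tending to one. Resampling a read changes the number of good pairs by at most two. So w.h.p. there are $\Omega(\beta K)$ good pairs.

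Fix a partition attaining $D$. Suppose the $b_1$ reads of a good pair meet $k$ of its blocks. Merging these blocks cannot lower the sum in (2). Applying (4), with $H$ consisting of one of the $b_1$ reads from each block, gives
$$k(p-\eta)L-2L\le(k-1)\ell\le k(a+\eta)L.$$
So $k\le1/\eta$, and some block contains $b_0$ of these reads. Let $j$ be one of them. For at least $(p-4\eta)L$ values of $t\in[0:L-1]$, position $s+t$ is visibly covered by the block of $i$ and position $s'+t$ by the block of $j$.

Use the description by pointers for all reads, with one addition before the visible bits are given. Flag the reads $i$ of the good pairs, using $K$ bits in total. For each of them, give $j$, the offsets $S_i-s$ and $S_j-s'$, and the coordinates at which the two windows differ. This costs at most $\ell+o(L)$ bits per pair.

Each value of $t$ above now yields a known affine equation over $\mathbb F_2$ between two of the $\sum_GV(G)$ bits still to be described. It relates a bit at position $s+t$ to a bit at a smaller position. No two equations have the same larger position, so the equations are linearly independent. This remains true when the two windows of a pair overlap.

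Describe the bits by the uniform distribution on the solutions. Each good pair saves at least $(p-4\eta-a-o(1))L\ge5\eta L$ bits. The total saving over (16) is $\Omega(\beta KL)=\Omega(KL^{3/4})$. ∎

## Appendix D: Proof of Claim 3

If $\delta=0$, the probability in question is at most $\beta$. Let $\delta>0$, and generate the erasures in two rounds. First erase each bit with probability $\delta'=\delta/(1-L^{-1/2})$, obtaining $y'$. Then restore each erased bit with probability $L^{-1/2}$, obtaining a read $y$ with the correct law.

Under the $\delta$-erasure law, the likelihood ratio of the $\delta'$-erasure law has second moment
$$\Big(1+\frac{(\delta'-\delta)^2}{p\delta}\Big)^L=O(1).$$
By the Cauchy–Schwarz inequality, $y'$ is heavy with probability $O(\sqrt\theta)$.

Suppose that $y'$ is light and that its start is not counted by $\beta$. Then fewer than $L^5$ other windows agree with $y'$. Each differs from the true window in more than $L^{3/4}$ coordinates, and it agrees with $y$ only if none of these is restored. Therefore
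$$\Pr(N_x(y)\ge2)\le\beta+O(\sqrt\theta)+L^5e^{-L^{1/4}}=O(L^{-1/4}).\qquad∎$$

## Appendix E: Proof of Claim 4

The variable $Z$ is a function of the independent coordinates $X_t$ and $(S_i,A_i)$. The Efron–Stein inequality [14, Thm. 3.1] gives $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$, for any variables $Z_j$ that do not depend on coordinate $j$.

For the coordinate $(S_i,A_i)$, let $U=\{i\}$. For $X_t$, let $U$ be the set of reads covering $t$. Take $Z_j=-\log P(Y_{U^c}\mid A_{U^c})$, where $P$ is the marginal law computed with the index set held fixed. Then $Z-Z_j=-\log P(Y_U\mid Y_{U^c},A)\ge0$.

For a fixed set $H$ of size $k$, the variable $Y_H$ takes at most $2^{kL}$ values given $A$. Hence
$$\Pr\big(-\log P(Y_H\mid Y_{H^c},A)>k(L+\log2K)+z\big)\le(2K)^{-k}2^{-z}.$$
A union bound over nonempty $H$ shows that $Z-Z_j\le|U|(L+\log2K)+z$, except with probability at most $2^{-z}$. Since $\mathbb E|U|^2=O(1)$, each of the $n+K$ terms is $O(L^2)$. ∎

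## Appendix F: Proof of Claim 5

Fix $(S,A)$ and put $\lambda=\sqrt L$. In a regular island $I$, the clusters also attain $D_\lambda(I)$, with margin at least $g-m\lambda\ge g/2$.

For each nonempty $H\subseteq I$, apply Lemma 1 with an order that lists $I\setminus H$ first. The resulting vector meets the inequality of Lemma 1 with equality on every cluster. If $H$ is not a cluster, the vector also satisfies
$$r(H)=D_\lambda(I)-D_\lambda(I\setminus H)\le V(H)-\ell-\lambda-g/2.$$
Average these vectors over the fewer than $2^m$ choices of $H$. Since $g2^{-m-1}\ge\lambda$, the average satisfies
$$r(H)=V(H)-\ell-\lambda\ \text{ for clusters }H,\qquad r(H)\le V(H)-\ell-2\lambda\ \text{ for other nonempty }H\subseteq I.\tag{23}$$

For a short arrangement $B$ of a set $U$ of regular reads, put
$$w(B)=\chi(B)\,2^{r(U)+\ell+\lambda-V(B)}.$$
Call $B$ *false* unless it is a cluster with its true offsets, in which case $w(B)=1$. The product of $w(B)$ over the arrangements of any member of $\mathcal L$ equals $1$. A member is determined by its false arrangements. Therefore
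$$|\mathcal L|\le\prod_{B\text{ false}}(1+w(B)),\qquad\text{so}\qquad\ln|\mathcal L|\le\sum_{B\text{ false}}w(B).$$

Suppose a false arrangement $B$ meets $j$ islands. We show that $\mathbb E_Xw(B)\le n^{1-j}2^{-\lambda}$. This follows from (19) and (23) if $j\ge2$, or if $j=1$ and $U$ is not a cluster.

It remains to treat a cluster $U$ with wrong offsets. Group its reads according to their displacement from their true starts. This gives at least two classes $H_i$. Splitting a cluster cannot lower the sum in (2), so $\sum_iV(H_i)-V(U)\ge\ell$. Hence two classes, with displacements $d_1\ne d_2$, visibly cover at least $\ell/m^2$ common positions $t$.

In the proof of (19), agreement now requires $X'_{t+d_1}=X'_{t+d_2}$ for all these $t$. These equations are linearly independent, so (19) improves by a factor $2^{-\ell/m^2}\le2^{-\lambda}$. This gives the required bound.

At most $K^j2^{m^2}m!\,L^m\le K^jL^{m+2}$ short arrangements meet $j$ islands. Summing over $j\le m$,
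$$\mathbb E_X\ln|\mathcal L|\le mKL^{m+2}2^{-\sqrt L}=o(K),$$
uniformly in $(S,A)$. ∎
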